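# A Simpler Proof of Deterministic Guarantees for Compressive Sensing Using Expander Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract—** Let a signal be measured without noise through a bipartite graph of left degree $c$, in which every nonempty set of at most $\alpha n$ variable nodes expands by a factor greater than $\frac34c$. Xu and Hassibi proved that a majority rule recovers any signal with $k\le\alpha n/2$ nonzero entries in at most $kc$ iterations, and in time $O(n)$ if the left and right degrees are constant. The known proofs control the number of wrong entries, step by step, through the number of unsatisfied equations. We give a proof without this induction. Its only tool is that, in a list of at most $\alpha n$ nodes, the average node shares fewer than $c/4$ neighbors with its predecessors. Under the same hypotheses, the proof also shows that at most $2k$ entries of the estimate are ever changed.

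## I. INTRODUCTION

Compressive sensing seeks to reconstruct a sparse vector of dimension $n$ from fewer than $n$ linear measurements. When the measurement matrix comes from an expander graph, this can be done by a local rule: if most of the equations containing a variable are off by the same nonzero amount, correct the variable by that amount. The main theorem of Xu and Hassibi [1, Theorem 2] says that expansion above three quarters of the degree makes this rule succeed on all sufficiently sparse signals. The difficulty is that the rule can spoil correct entries, so the set of wrong entries might grow too large for expansion to apply.

The proof in [1] handles this by an induction on three simultaneous claims. It parallels the analysis of sequential bit flipping by Sipser and Spielman [2, Theorem 10], of which short accounts appear in [3, Section 12] and [4, Section II-C]. That analysis carries over directly to real signals and is the simplest earlier proof we know. Jafarpour et al. [5] follow the same plan under stronger expansion, and Mendoza-Smith and Tanner [6] survey related algorithms. Viderman [7] introduced a different decoder, which grows a small envelope around the errors and then treats it as erased. Simplified analyses of his procedure are given in [8], [9].

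In this paper we derive the correctness of the Xu–Hassibi algorithm from one inequality about ordered lists of nodes, which restates the definition of an expander. Listing nodes in the order of their first update shows that few are ever touched. Listing the wrong nodes forwards and backwards shows that none can remain when the algorithm stops.

The counting ideas have precedents. Berinde et al. [10] count collisions along an ordering to prove an $\ell_1$ isometry property. Our Lemma 2 is in substance Viderman's bound on the growth of his envelope, and a one-round version occurs in the analysis of parallel decoding in [2]. The union of the initial errors and all flipped positions is also studied in [11]. Our contribution is to observe that the updates of the majority rule themselves grow such an envelope, so that the induction can be dropped, and that the same inequality then finishes the proof. We have not found this argument in the literature.

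Section II fixes notation, and Section III contains the complete proof. Section IV applies it to the approximately sparse model of [1]. Section V compares it with the earlier proofs.

## II. BACKGROUND AND PROBLEM FORMULATION

Let $A$ be an $m\times n$ matrix of zeros and ones with exactly $c$ ones in each column. We view it as a bipartite graph in which *variable node* $j$ is adjacent to *measurement* $i$ when $A_{ij}=1$. The set of measurements adjacent to a set $\mathcal V$ of variable nodes is denoted by $\mathcal N(\mathcal V)$.

We observe $y=Ax$ and wish to find $x\in\mathbb R^n$. Given an estimate $\hat x$, call node $j$ *wrong* if $\hat x_j\ne x_j$. The *gap* of measurement $i$ is

$$g_i=y_i-(A\hat x)_i=\sum_{j:\,A_{ij}=1}(x_j-\hat x_j).\tag{1}$$

Thus a measurement with no wrong neighbor has gap zero, and a measurement whose only wrong neighbor is $j$ has gap $x_j-\hat x_j$.

As in [1], running times count operations on real numbers at unit cost, and the degrees are regarded as constants.

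## III. EXPANDER GRAPHS AND THE RECOVERY GUARANTEE

### A. Expander Graphs

**Definition 1 (Expander).** *The graph is an $(\alpha n,\frac34c)$ expander if $|\mathcal N(\mathcal V)|>\frac34c|\mathcal V|$ whenever $1\le|\mathcal V|\le\alpha n$.*

We assume this property from now on. In an ordered list of distinct variable nodes, the *overlap* of a node is the number of its neighbors that are also adjacent to an earlier node of the list.

**Lemma 1 (Overlap).** *In a nonempty list of at most $\alpha n$ distinct variable nodes, the average overlap is less than $c/4$.*

*Proof:* Each node contributes $c$ minus its overlap new neighbors. By Definition 1, the average contribution exceeds $\frac34c$. ∎

### B. The Main Algorithm

**Algorithm 1** (Xu and Hassibi [1]).

1. Set $\hat x=0$.
2. Choose any node $j$ and number $g\ne0$ such that more than $c/2$ neighbors of $j$ have gap $g$. If there is no such pair, stop.
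3. Add $g$ to $\hat x_j$ and return to step 2.

An *iteration*, or *update*, is one execution of step 3. The version in [1] exits when $y=A\hat x$, and must be shown to find a pair otherwise. No pair exists when $y=A\hat x$, so the two versions make the same updates. Proving that ours stops only at $\hat x=x$ therefore shows both that the search in [1] never fails and that its output is correct.

**Lemma 2 (Confinement).** *If $x$ has exactly $k$ nonzero entries, where $1\le k\le\alpha n/2$, then fewer than $k$ nodes outside the support of $x$ are ever updated.*

*Proof:* Suppose otherwise. List the support of $x$, followed by the first $k$ other nodes to be updated, in the order of their first updates. Let $j$ be one of these last $k$ nodes. Just before its first update, $j$ has more than $c/2$ neighbors with nonzero gap, and each of them is adjacent to a wrong node. Every wrong node is in the support or has already been updated, so it precedes $j$ in the list. Hence half of the $2k$ listed nodes have overlap greater than $c/2$. The average overlap then exceeds $c/4$, contrary to Lemma 1. ∎

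The following is [1, Theorem 2].

**Theorem 1 (Validity of Algorithm 1).** *Let $A$ be the matrix of an $(\alpha n,\frac34c)$ expander of regular left degree $c$. Let $x\in\mathbb R^n$ have at most $k\le\alpha n/2$ nonzero entries, and let $y=Ax$. Whatever choices are made in step 2, Algorithm 1 stops with $\hat x=x$ after at most $kc\le\frac c2\alpha n$ iterations. If the graph also has regular right degree $d$, with $c$ and $d$ constant, the algorithm can be implemented in time $O(n)$.*

*Proof:* If $x=0$, the algorithm makes no update. Otherwise we may take $k$ to be the exact number of nonzero entries.

*Number of iterations.* Initially at most $kc$ gaps are nonzero. An update changes only $c$ gaps and turns more than half of them from nonzero to zero. The number of nonzero gaps therefore falls with each update, so there are at most $kc$ updates.

*Correctness.* Suppose some nodes are wrong when the algorithm stops. By Lemma 2 there are fewer than $2k\le\alpha n$ of them. List them in any order, and apply Lemma 1 to this list and to its reverse. The two overlaps of a node have average sum less than $c/4+c/4$. Hence some wrong node $j$ shares fewer than $c/2$ of its neighbors with other wrong nodes, whether these come before or after it. By (1), its remaining neighbors, more than $c/2$ in number, all have gap $x_j-\hat x_j\ne0$. So the algorithm could not have stopped.

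*Running time.* Store the gaps and a queue that initially holds all $n$ nodes. Repeatedly remove a node and test the condition of step 2, using $O(c^2)$ operations. If the node passes, update it and its $c$ gaps, and append the at most $cd$ nodes adjacent to those measurements, itself included. A node that fails can pass later only after one of its gaps changes, and it is then back in the queue. So no update is available once the queue is empty. There are at most $n+kc\cdot cd=O(n)$ tests. ∎

*Remarks:* The count of iterations and the local bookkeeping are those of [1], [2].

The proof of Lemma 2 never uses the value that an update writes. It remains valid if the run is interrupted by finitely many faulty rounds, each of which writes arbitrary values simultaneously into any nodes that currently see more than $c/2$ nonzero gaps. (Nodes first touched in the same round are listed in any order.) After the last faulty round at most $2kc$ gaps are nonzero, so the proof above gives $\hat x=x$ within $2kc$ further iterations.

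## IV. APPROXIMATELY SPARSE SIGNALS

The same argument proves [1, Theorem 3]. Let $\lambda,\Delta\ge0$, and suppose each entry of $x$ lies in one of the three *levels*

$$[-\lambda,\lambda],\qquad[L-\Delta,L+\Delta],\qquad[-L-\Delta,-L+\Delta].$$

Entries in the last two levels are *significant*. Let the graph have regular right degree $d$, put $\rho=\max\{2\Delta,\lambda\}$, and assume

$$L>\rho(2d-1)+\Delta+\lambda.\tag{2}$$

This is equivalent to the hypothesis in [1], because $\rho\ge2\Delta$. Call a gap *large* if its absolute value exceeds $\rho d$. Let $J_1$ and $J_2$ be the intervals

$$[L-\Delta-\lambda,\ L+\Delta+\lambda]\quad\text{and}\quad[2L-2\Delta,\ 2L+2\Delta],\tag{3}$$

each widened by $\rho(d-1)$ at both ends. By (2), the levels are disjoint, and both $J_1$ and $J_2$ lie strictly above $\rho d$.

**Algorithm 2** (Xu and Hassibi [1]).

1. Set $\hat x=0$.
2. If no gap is large, stop. Otherwise choose a node $j$, a value $t\in\{0,\pm(L-\Delta),\pm(L+\Delta)\}$, and more than $c/2$ neighbors of $j$ whose gaps satisfy both conditions below.
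   - They have a common sign, and their absolute values lie all in $J_1$ or all in $J_2$.
   - None of them is large once $\hat x_j$ is replaced by $t$.
3. Set $\hat x_j=t$ and return to step 2.

**Theorem 2 (Validity of Algorithm 2).** *Let $A$ be the matrix of an $(\alpha n,\frac34c)$ expander with regular degrees $c$ and $d$. Let $x$ follow the model above with at most $k\le\alpha n/2$ significant entries, assume (2), and let $y=Ax$. Then Algorithm 2 stops after at most $kc$ iterations with each $\hat x_j$ in the level of $x_j$. For constant $c$ and $d$, it can be implemented in time $O(n)$.*

*Proof:* Now call $j$ wrong if $x_j$ and $\hat x_j$ lie in different levels. Initially the wrong nodes are the significant ones. If $j$ is wrong, $|x_j-\hat x_j|$ lies in one of the intervals (3). Otherwise it is at most $\rho$. This gives three facts.

- Every measurement with a large gap has a wrong neighbor, by (1).
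- An update changes at most $c$ gaps, and more than $c/2$ of them cease to be large.
- If $j$ is the only wrong neighbor of more than $c/2$ measurements, an update is available. Indeed, their gaps are within $\rho(d-1)$ of $x_j-\hat x_j$, which gives the first condition of step 2. Taking $t$ in the level of $x_j$ leaves them with no wrong neighbor, which gives the second.

These are the only properties of gaps used in Lemma 2 and Theorem 1. Those proofs therefore apply with "large" in place of "nonzero" and the significant positions in place of the support. They show that after at most $kc$ iterations no update is available and no node is wrong. No gap is then large, so the algorithm stops. Testing a node takes constant time, so the same queue gives the running time. ∎

## V. COMPARISON WITH EARLIER PROOFS

Let $\mathcal S$ be the current set of wrong nodes in Algorithm 1, and let $\mathcal T$ be the set of measurements with nonzero gap. With its repetitions removed, the argument of [1]–[4] has five steps.

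1. The size of $\mathcal T$ starts at no more than $kc$ and decreases.
2. Split $\mathcal N(\mathcal S)$ into measurements with one wrong neighbor and those with several. Expansion and an edge count give two inequalities. Eliminating the second class shows that the first has more than $c|\mathcal S|/2$ members, provided $1\le|\mathcal S|\le\alpha n$.
3. By averaging in step 2, an update is available.
4. By step 2 again, $|\mathcal T|>c|\mathcal S|/2$.
5. The size of $\mathcal S$ changes by at most one per iteration. To outgrow the range of step 2 it must first reach $2k$, where step 4 contradicts step 1.

Our proof keeps step 1, but only to count iterations. Steps 2 and 3 become one reversal of a list, which yields the same familiar fact about unique neighbors. Steps 4 and 5 give way to Lemma 2, which depends on none of the other steps.

In particular, the proof that a stopped run is correct uses no lower bound on $|\mathcal T|$, no monotonicity of $|\mathcal T|$, and no bound on how fast $|\mathcal S|$ changes. The faulty rounds in Section III show that these ingredients are really absent. Such rounds may increase $|\mathcal T|$ and make $|\mathcal S|$ jump, which breaks steps 1 and 5 but leaves Lemma 2 intact. The conclusion is also stronger. The earlier argument bounds the number of nodes wrong at each instant by $2k$, whereas Lemma 2 gives the same bound for all nodes that are ever wrong.

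Our proof is much shorter than the one in [1]. It is not shorter in words than the one-paragraph sketch of the binary case in [4]. The gain over that form of the argument is that correctness rests on fewer facts, and that no invariant linking $\mathcal S$ and $\mathcal T$ is carried through the run.

## VI. CONCLUSIONS

We have proved the recovery theorem of Xu and Hassibi with its original expansion hypothesis, sparsity range, iteration bound and running time. Expansion enters only through the statement that the average overlap in a short list is below $c/4$. Overlaps above $c/2$ cannot fill half of such a list, which confines the algorithm to at most $2k$ nodes. Forward and backward overlaps together average less than $c/2$, which prevents it from stopping before it has found the signal.
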